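# The Optimal Trade-off between Deployments and Samples for Nonconvex-Strongly Concave Stochastic Minimax Problems with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm for stochastic minimax problems with decision-dependent distributions (SMDD) pays for the decisions it deploys and for the samples it collects under them. We determine the optimal trade-off between these costs. Let $d$ be the total dimension and $\kappa$ the condition number. With $K$ deployments, the number of samples needed to find an $\epsilon$-stationary point of a nonconvex-strongly concave SMDD is, for small $\epsilon$,
$$\widetilde\Theta\left(\kappa d^2\epsilon^{-6}\max\left\{1,\frac{\kappa d\epsilon^{-2}}{K}\right\}\right),$$
for every $K$ above the accelerated rate $\widetilde\Theta(\sqrt\kappa d\epsilon^{-2})$. In particular, acceleration saves a factor $\sqrt\kappa$ in deployments and necessarily costs a factor $\sqrt\kappa$ in samples. One zeroth-order algorithm attains the whole curve by varying its number of directions. The lower bound holds for all adaptive randomized algorithms. It needs a dimension that is cubic in $\kappa$ and only polylogarithmic in $1/\epsilon$. Its proof constructs a smooth random function whose curvature acts as noise that repeated sampling cannot remove.

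**Keywords:** Zeroth-order methods, stochastic minimax problems, decision-dependent distributions, deployment complexity, lower bounds.

## 1 Introduction

In pricing, lending and routing, a decision changes the data on which it is evaluated. The minimax version of this situation, introduced by Wood and Dall'Anese [20], is
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y}F(x,y):=\mathbb E_{\xi\sim\mathcal D(x,y)}[f(x,y,\xi)],\tag{1}$$
where $\mathcal Y\subset\mathbb R^{d_2}$ and the distribution map $\mathcal D$ is unknown. A sample from $\mathcal D(x,y)$ is available only after $(x,y)$ has been deployed. Announcing a new price and observing one more customer have different costs, so deployments and samples are counted separately [13].

Luo and Liu [12] study (1) in the nonconvex-strongly concave setting without a model for $\mathcal D$. Their central design question is whether to spend the sampling budget on one perturbation direction or to spread it over many. They analyze both extremes. The single-directional method SD-ZO-SGDA has the smaller deployment bound, and the multi-directional method MD-ZO-SGDA has the smaller sample bound. These upper bounds leave open whether the two costs are really in conflict, and what the best compromise is.

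We answer both questions. The table shows the dependence on $d=d_1+d_2$, $\kappa$ and $\epsilon$, without logarithms.

| Method | Deployments | Samples |
|---|---|---|
| SD-ZO-SGDA [12] | $\kappa^3d^3\epsilon^{-2}$ | $\kappa^5d^3\epsilon^{-6}$ |
| MD-ZO-SGDA [12] | $\kappa^4d^2\epsilon^{-6}$ | $\kappa^4d^2\epsilon^{-6}$ |
| Theorem 1, for $1\le m\le\sqrt\kappa$ | $m\sqrt\kappa d\epsilon^{-2}$ | $\kappa^{3/2}d^2\epsilon^{-6}/m$ |
| Any algorithm (Theorem 2) | at most $m\sqrt\kappa d\epsilon^{-2}$ | at least $\kappa^{3/2}d^2\epsilon^{-6}/m$ |

The contributions are the following.

- We prove a joint lower bound on deployments and samples. Between $\sqrt\kappa d\epsilon^{-2}$ and $\kappa d\epsilon^{-2}$ deployments, the product of the two budgets is $\widetilde\Omega(\kappa^2d^3\epsilon^{-8})$. With unlimited deployments, $\Omega(\kappa d^2\epsilon^{-6})$ samples are still necessary. The dimension need only grow polylogarithmically with $1/\epsilon$, so the bound applies even when the number of descent steps far exceeds the dimension.

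- We give an accelerated proximal zeroth-order method, AP-ZO, that matches the lower bound up to logarithms along the whole curve. For small $\epsilon$, every point of the curve improves both costs of both methods in [12].

- We obtain the corresponding curve for nonconvex-concave problems. It runs from $d\epsilon^{-3}$ deployments and $d^2\epsilon^{-9}$ samples to $d\epsilon^{-4}$ deployments and $d^2\epsilon^{-8}$ samples.

We next describe the closest earlier work and the ideas taken from it.

**Minimax Optimization and Lower Bounds.** With stochastic gradients, the leading complexity is $\sqrt\kappa\epsilon^{-2}+\kappa\epsilon^{-4}$ up to logarithms; see Wu et al. [21] and also [22, 23, 25]. Our outer loop, a proximal iteration followed by one refinement, follows [21, 22]. The inner loop combines accelerated stochastic approximation [8] with the inexact oracle of [5]. Chains of hidden directions are standard in lower bounds for stationary points [3]. Ou et al. [15] and Zhou et al. [24] prove fixed-dimensional lower bounds for minimization with exact oracles. Like the construction in [15], our primal construction is recursive.

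**Zeroth-Order Methods and Deployments.** For decision-dependent minimization, Hikima and Takeda [9] obtain $\mathcal O(d^2\epsilon^{-6})$ samples. Chayti et al. [4] discuss how batch sizes exchange deployments for samples in an upper bound. Farina and Perdomo [6] prove a deployment lower bound for performative stability.

For noisy convex minimization, Shamir [18] proves that a factor $d^2$ is necessary. Rajaraman and Han [17] strengthen this by hiding the informative region in a tube around an unknown subspace. Obozov et al. [14] use this tube to show that the sample cost of one smooth strongly convex problem is proportional to $\kappa d^2$ when $\kappa\lesssim\sqrt d$. These bounds count only samples. We use the tube of [17] and add a Gaussian process that limits the information in each deployment, however many samples it receives. The kernel of this process is a smooth multiscale version of random binning [16]. We control mutual information by Fisher information, as in [1].

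Section 2 states the model and the gradient estimator. Section 3 analyzes AP-ZO. Section 4 proves the lower bound and combines the two results.

## 2 Preliminaries

Vector norms are Euclidean. Matrices carry the operator norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. The projection onto $\mathcal Y$ is $\mathcal P_{\mathcal Y}$. The letters $c,C$ denote positive universal constants that may change between occurrences. A tilde hides polylogarithmic factors in the problem parameters. Let $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$.

**Assumption 1.** $\Phi(0)-\inf\Phi\le\Delta$.

**Assumption 2.** For every $(x,y)\in\mathbb R^d$, the variance of $f(x,y,\xi)$ under $\xi\sim\mathcal D(x,y)$ is at most $\sigma^2$.

**Assumption 3.** $\nabla F$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 4.** Each $F(x,\cdot)$ is $\tau$-strongly concave on $\mathbb R^{d_2}$. The set $\mathcal Y$ is compact and convex, with diameter at most $D$.

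These are the assumptions of [12], stated on the whole space because perturbed points may leave $\mathcal Y$. Put $\kappa=L/\tau$. The function $\Phi$ is $L$-weakly convex. Its gradient is $\nabla_xF(x,y^*(x))$, where $y^*(x)$ is the maximizer, and this gradient is $2\kappa L$-Lipschitz [11].

A point $x$ is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|\le\epsilon$. It is *nearly $\epsilon$-stationary* if it lies within $\epsilon/L$ of such a point. Our lower bound holds for this weaker requirement. We write
$$T=\frac{L\Delta}{\epsilon^2},\qquad S=\frac{\sigma^2L^2}{\epsilon^4},\qquad K^*=\kappa dT,\qquad n^*=\kappa d^2ST,$$
and assume $S,T\ge1$.

**Definition 1.** A *$(K,n)$-algorithm* knows $f$, $\mathcal Y$ and the constants above. Using internal randomness and past observations, it chooses query points in $\mathbb R^d$ and receives a fresh sample from $\mathcal D$ at each. Whatever the responses, it makes at most $n$ queries at no more than $K$ distinct points. It then outputs a point of $\mathbb R^{d_1}$.

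Returning to an earlier point does not count as a new deployment, which only strengthens the lower bound. AP-ZO collects each batch consecutively and does not use this freedom.

### 2.1 Orthogonal Two-Point Gradient Estimators

Let $\bar f(z)$ be the average of $b$ fresh loss values at $z=(x,y)$. Draw $m$ independent uniformly random orthonormal bases $(u_{l1},\dots,u_{ld})$ of $\mathbb R^d$, and set
$$G(z)=\frac1m\sum_{l=1}^m\sum_{i=1}^d\frac{\bar f(z+\mu u_{li})-\bar f(z-\mu u_{li})}{2\mu}\,u_{li}.\tag{2}$$
This uses $2md$ deployments and $2mdb$ samples. Its two blocks are $G_x$ and $G_y$. Orthogonal directions are studied in [10], and the concentration argument below follows [19].

Let $F_\mu(z)$ be the average of $F$ over the ball of radius $\mu$ about $z$. It satisfies Assumptions 3 and 4, and $|F_\mu-F|\le L\mu^2/2$.

**Lemma 1.** Suppose that Assumptions 2 and 3 hold. Then $\mathbb EG(z)=\nabla F_\mu(z)$ and
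$$\mathbb E\|G(z)-\nabla F_\mu(z)\|^2\le\frac1m\left(2L^2\mu^2+\frac{d\sigma^2}{2\mu^2b}\right).\tag{3}$$

*Proof.* The mean is given by the spherical smoothing identity [7]. By independence, it suffices to treat $m=1$. The function
$$R(u)=\frac{F(z+\mu u)-F(z-\mu u)}{2\mu}-\langle\nabla F(z),u\rangle$$
is odd, and $\|\nabla R\|\le L\mu$ on the unit sphere. The Poincaré inequality on the sphere gives $\mathbb ER(u)^2\le L^2\mu^2/(d-1)$. By orthogonality,
$$\mathbb E\|G(z)-\nabla F(z)\|^2\le d\,\mathbb ER(u)^2+\frac{d\sigma^2}{2\mu^2b}.$$
The variance is at most this quantity, and $d/(d-1)\le2$. □

The first term in (3) comes from curvature and does not decrease with $b$. Section 4 shows that no algorithm can avoid its effect.

## 3 AP-ZO: Algorithm and Convergence Analysis

### 3.1 AP-ZO algorithm

For a center $\bar x$, let
$$x^+(\bar x)=\arg\min_x\{\Phi(x)+L\|x-\bar x\|^2\}.$$
Algorithm 1 approximates this point by accelerated ascent on the dual problem. Algorithm 2 is the outer loop. The integer $m\in[1,\sqrt\kappa]$ selects the point on the trade-off curve. The constants $C_0,C_1$ are universal, and every evaluation of $G$ uses fresh randomness.

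**Algorithm 1** $\mathrm{Prox}(\bar x,\delta)$

1. In (2), use $\mu^2=m\delta/(\sqrt\kappa L)$ and $b=\lceil d\sigma^2/(L^2\mu^4)\rceil$. Set $\vartheta=(6\kappa)^{-1/2}$, $I=\lceil C_0\log(2\kappa+LD^2/\delta)\rceil$ and $N=\lceil I/\vartheta\rceil$.
2. Let $X(y)$ denote the result of $I$ updates $x\leftarrow\bar x-G_x(x,y)/(2L)$, started at $\bar x$.
3. Choose $\bar y\in\mathcal Y$ and set $y_0=v_0=\mathcal P_{\mathcal Y}\big(\bar y+G_y(X(\bar y),\bar y)/(4L)\big)$.
4. For $t=0,\dots,N-1$, set
$$\tilde y_t=\frac{y_t+\vartheta v_t}{1+\vartheta},\qquad\tilde v_t=(1-\vartheta)v_t+\vartheta\tilde y_t,$$
$$v_{t+1}=\mathcal P_{\mathcal Y}\Big(\tilde v_t+\frac\vartheta\tau G_y(X(\tilde y_t),\tilde y_t)\Big),\qquad y_{t+1}=(1-\vartheta)y_t+\vartheta v_{t+1}.$$
5. Return $X(y_N)$.

**Algorithm 2** Accelerated Proximal Zeroth-Order Method (AP-ZO)

1. Set $x_0=0$, $T_0=\lceil C_1T\rceil$ and $\delta=\epsilon^2/(C_1L)$.
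2. For $t=0,\dots,T_0-1$, set $x_{t+1}=\mathrm{Prox}(x_t,\delta)$.
3. Draw $\bar x$ uniformly from $x_0,\dots,x_{T_0-1}$.
4. Return $\hat x=\mathrm{Prox}(\bar x,\delta/\kappa^2)$.

### 3.2 Convergence analysis of AP-ZO

**Lemma 2.** Suppose that Assumptions 2–4 hold and $C_0$ is large enough. With $R=\|\bar x-x^+(\bar x)\|$,
$$\mathbb E\|\mathrm{Prox}(\bar x,\delta)-x^+(\bar x)\|^2\le\frac{C\delta}L+\frac{R^2}{4\kappa^2}.$$

*Proof.* The constants $C$ in this proof do not depend on $C_0\ge3$. By Lemma 1, the variance of $G$ is at most $V=3L\delta/\sqrt\kappa$.

Let $H(x,y)=F_\mu(x,y)+L\|x-\bar x\|^2$, with saddle point $(x^*,y^*)$ on $\mathbb R^{d_1}\times\mathcal Y$. It is $L$-strongly convex and $3L$-smooth in $x$. Since $|F_\mu-F|\le\delta/2$, strong convexity of the two primal objectives gives
$$\|x^*-x^+(\bar x)\|^2\le\delta/L.\tag{4}$$
The map $x(y)=\arg\min_xH(x,y)$ is 1-Lipschitz. The function $\Psi(y)=-H(x(y),y)$ is $\tau$-strongly convex and $2L$-smooth.

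The mean of the update in Step 2 is a $1/2$-contraction with fixed point $x(y)$. Hence $e=\|X(y)-x(y)\|$ satisfies
$$\mathbb Ee^2\le4^{-I}\|\bar x-x(y)\|^2+\frac V{3L^2}.$$
For $y\in\mathcal Y$ we have $\|\bar x-x(y)\|\le R+\sqrt{\delta/L}+D$. The choice of $I$ therefore gives
$$L\,\mathbb Ee^2\le\frac{C\delta'}{\sqrt\kappa},\qquad\delta':=\delta+2^{-C_0}\frac{LR^2}{\kappa^2}.\tag{5}$$

Define the affine function
$$\ell(u)=-H(X(y),y)-\langle\nabla_yH(X(y),y),u-y\rangle.$$
Then
$$\ell(u)+\frac\tau2\|u-y\|^2\le\Psi(u)\le\ell(u)+\frac{3L}2\|u-y\|^2+2Le^2.\tag{6}$$
The first inequality follows from $\Psi(u)\ge-H(X(y),u)$. The second follows from smoothness of $\Psi$, together with $\Psi(y)-\ell(y)\le3Le^2/2$ and $\|\nabla\Psi(y)-\nabla\ell\|\le Le$.

Put $\mathcal E_t=\mathbb E[\Psi(y_t)-\Psi(y^*)+\frac\tau2\|v_t-y^*\|^2]$. Write $-G_y=\nabla\ell+\zeta$, where $\zeta$ is conditionally centered. In Step 3, the projection inequality gives
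$$\ell(y_0)\le\ell(y^*)+2LD^2-2L\|y_0-\bar y\|^2+D\|\zeta\|.$$
By (5) and (6), $\mathcal E_0\le C(LD^2+\delta')$.

In Step 4 we have $y_{t+1}-\tilde y_t=\vartheta(v_{t+1}-\tilde v_t)$ and $3L\vartheta^2/2=\tau/4$. Thus (6) at $y=\tilde y_t$ yields
$$\Psi(y_{t+1})\le(1-\vartheta)\Psi(y_t)+\vartheta\ell(v_{t+1})+\frac\tau4\|v_{t+1}-\tilde v_t\|^2+2Le^2.$$
The projection inequality and Young's inequality give
$$\begin{aligned}\vartheta\ell(v_{t+1})\le{}&\vartheta\ell(y^*)+\frac\tau2\|y^*-\tilde v_t\|^2-\frac\tau2\|y^*-v_{t+1}\|^2-\frac\tau4\|v_{t+1}-\tilde v_t\|^2\\&+\vartheta\langle\zeta,y^*-\tilde v_t\rangle+\frac{\vartheta^2}\tau\|\zeta\|^2.\end{aligned}$$
Also,
$$\|y^*-\tilde v_t\|^2\le(1-\vartheta)\|y^*-v_t\|^2+\vartheta\|y^*-\tilde y_t\|^2.$$
Combining these inequalities with the first part of (6) and taking expectations, we obtain
$$\mathcal E_{t+1}\le(1-\vartheta)\mathcal E_t+\frac V{6L}+2L\,\mathbb Ee^2\le(1-\vartheta)\mathcal E_t+C\vartheta\delta'.$$
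Since $(1-\vartheta)^N\le\exp(-I)$, it follows that $\mathcal E_N\le C\delta'$.

Finally, for $y\in\mathcal Y$,
$$\Psi(y)-\Psi(y^*)\ge H(x^*,y)-H(x(y),y)\ge\frac L2\|x^*-x(y)\|^2.$$
Together with (4) and (5), this gives $\mathbb E\|X(y_N)-x^+(\bar x)\|^2\le C\delta'/L$. Choose $C_0$ so that $C2^{-C_0}\le1/4$. □

**Theorem 1 (Upper Bound).** Suppose that Assumptions 1–4 hold and $C_1$ is large enough. For every integer $1\le m\le\sqrt\kappa$, AP-ZO returns an $\epsilon$-stationary point with probability at least $2/3$, using
$$K=\widetilde{\mathcal O}(m\sqrt\kappa\,dT)\ \text{ deployments and }\ n=\widetilde{\mathcal O}\left(\frac{\kappa^{3/2}d^2S}{m}\,(T+\kappa^4)\right)\ \text{ samples.}$$
If Step 4 is omitted, the term $\kappa^4$ disappears, and $\bar x$ is nearly $\epsilon$-stationary with probability at least $2/3$.

*Proof.* Let $\Phi_{\rm env}(\bar x)=\min_x\{\Phi(x)+L\|x-\bar x\|^2\}$ and $R_t=\|x_t-x^+(x_t)\|$. Testing the minimum at $x^+(x_t)$ gives
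$$\Phi_{\rm env}(x_{t+1})\le\Phi_{\rm env}(x_t)-LR_t^2+L\|x_{t+1}-x^+(x_t)\|^2.$$
Apply Lemma 2 and sum over $t$. The selected center satisfies
$$L^2\,\mathbb ER^2\le\frac43\left(\frac{L\Delta}{T_0}+CL\delta\right)\le\frac{\epsilon^2}{400}.\tag{7}$$
Since $\nabla\Phi(x^+(\bar x))=2L(\bar x-x^+(\bar x))$, Markov's inequality proves the claim about $\bar x$. Smoothness of $\Phi$ and Lemma 2 give
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le8L^2\mathbb ER^2+8\kappa^2L^2\,\mathbb E\|\hat x-x^+(\bar x)\|^2\le10L^2\mathbb ER^2+CL\delta\le\frac{\epsilon^2}3.$$
This proves the claim about $\hat x$.

Each call of Algorithm 1 evaluates $G$ at most $\mathcal O(\sqrt\kappa I^2)$ times. The batch size is $\mathcal O(\kappa dS/m^2)$ in Step 2 of Algorithm 2 and $\mathcal O(\kappa^5dS/m^2)$ in Step 4. Multiplying by the $2md$ deployments per evaluation gives the costs. □

**Remark 1.** If stochastic gradients are available, $G$ can be replaced by a mini-batch at one point. The same proof then gives $\widetilde{\mathcal O}(\sqrt\kappa\epsilon^{-2})$ query points and a leading sample cost $\widetilde{\mathcal O}(\kappa\epsilon^{-4})$ at once. With gradients, acceleration therefore costs no additional samples beyond logarithms. The next section shows that this fails for SMDD.

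## 4 Lower Bound: Construction and Complexity Analysis

The hard instance contains about $T$ concave maximization problems, called *stages*, which must be solved in order. Each hides a vector $\theta$ whose effect is a weak linear term inside an unknown tube. Unless the algorithm has learned the tube, most of this term is a Lipschitz function of the transverse coordinates at its query points. A smooth Gaussian process in those coordinates masks any such function down to a resolution $\nu$. Overcoming the mask requires many deployments, while measuring below resolution $\nu$ requires many samples.

### 4.1 The hard instance

We first construct the mask. Let $\mathbb B$ be the unit ball of $\mathbb R^p$. Write $\|Z\|_{C^2}$ for the maximum of $|Z|$, $\|\nabla Z\|$ and $\|\nabla^2Z\|$ over $\mathbb B$. The standard Gaussian inequalities used below can be found in [2].

**Lemma 3.** Let $p,K_0\ge1$ be integers, $\nu\in(0,1]$ and $q=\lceil C\log(2K_0/\nu)\rceil$. There are a Hilbert space $\mathbb H$, a map $\varphi:\mathbb R^p\to\mathbb H$, and a centered Gaussian process $Z$ with smooth paths and covariance $\langle\varphi(w),\varphi(w')\rangle$, such that the following hold.

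(i) $\mathbb P(\|Z\|_{C^2}>1)\le e^{-p}$.

(ii) Let $\mathcal W\subset\mathbb B$ consist of $0$ and at most $K_0$ other points. Let $\Gamma:\mathcal W\to\mathbb R^p$ be 1-Lipschitz with $\Gamma(0)=0$. Then some linear map $A:\mathbb H\to\mathbb R^p$ satisfies
$$\max_{w\in\mathcal W}\|A\varphi(w)-\Gamma(w)\|\le\nu,\qquad\|A\|_{\rm HS}^2\le\frac{Cq^{11}pK_0}{\nu^2}.$$
If $\nu=1$, one can take $A=0$.

*Proof.* Let $\pi$ be the indicator of $[0,1]$ convolved with a mollifier of radius $1/q$. Its integer translates sum to one, its support lies in $[-1/q,1+1/q]$, and $|\pi^{(r)}|\le C_rq^r$.

Let $i^*$ be the least integer with $2^{1-i^*}\le\nu$. Then $1\le i^*\le q$ and $2^{i^*}\le4/\nu$. On an auxiliary probability space $\Omega$, draw independent $g_{il}\sim\mathcal N(0,I_p)$ and uniform $t_{il}\in[0,1]$. For $1\le i\le i^*$, define a partition of unity by
$$\pi^i_\alpha(w)=\prod_{l=1}^q\pi\big(2^i\langle g_{il},w\rangle+t_{il}-\alpha_l\big),\qquad\alpha\in\mathbb Z^q.$$
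At level $0$, use the single function $1$. We call the supports of these functions *cells*.

Fix $w$. The fractional parts of $2^i\langle g_{il},w\rangle+t_{il}$ are independent and uniform, and they are independent of the vectors $g_{il}$. Hence the number of level-$i$ cells containing $w$ has mean at most $(1+2/q)^q\le e^2$. These counts are independent across levels and independent of the $g_{il}$.

Take $\mathbb H=L^2(\Omega;\ell^2)$ and
$$\varphi_0(w)=\big(2^{-i}\pi^i_\alpha(w)\pi^{i-1}_{\alpha'}(w)\big)_{1\le i\le i^*,\,\alpha,\,\alpha'}.$$
Each entry has at most $2q$ factors. The product rule and the preceding independence give, for unit vectors $e_1,\dots,e_r$,
$$\|\partial_{e_1}\cdots\partial_{e_r}\varphi_0(w)\|_{\mathbb H}^2\le C_r\sum_{i=1}^{i^*}4^{-i}(q^22^i)^{2r}.$$
No factor $p$ appears, because only the scalar Gaussians $\langle g_{il},e_s\rangle$ enter. The norm is at most $Cq^4/\nu$ for $r\le2$ and $Cq^6/\nu^2$ for $r=3$.

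Thus $\varphi_0$ is smooth, and the Gaussian process $Z_0$ with this feature map has a smooth version. For $r\le2$, consider $\partial_e^rZ_0(w)$ as a process indexed by $(w,e)\in\mathbb B^2$. Its standard deviation is at most $Cq^4/\nu$, and its canonical metric is at most $Cq^6/\nu^2$ times the Euclidean one. Dudley's bound and Gaussian concentration give, for a universal $C'$,
$$\mathbb P\big(\|Z_0\|_{C^2}>C'q^5\sqrt p/\nu\big)\le e^{-p}.$$
Dividing $Z_0$ and $\varphi_0$ by $C'q^5\sqrt p/\nu$ defines $Z$ and $\varphi$, and proves (i).

For (ii), two points at distance greater than $2^{1-i}$ share a level-$i$ cell with probability at most $\mathbb P(|\mathcal N(0,1)|\le1)^q\le0.7^q$. Let $E\subset\Omega$ be the event that no such pair in $\mathcal W$ shares a cell at any level $i\ge1$. A union bound gives $\mathbb P(E)\ge1/2$.

Order $\mathcal W$ with $0$ first. For each cell meeting $\mathcal W$, let $\Gamma^i_\alpha$ be the value of $\Gamma$ at its first point. For $w\in\mathcal W$, telescoping gives
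$$\sum_\alpha\pi^{i^*}_\alpha(w)\Gamma^{i^*}_\alpha=\sum_{i=1}^{i^*}\sum_{\alpha,\alpha'}\pi^i_\alpha(w)\pi^{i-1}_{\alpha'}(w)\big(\Gamma^i_\alpha-\Gamma^{i-1}_{\alpha'}\big).\tag{8}$$
On $E$, the left side is within $\nu$ of $\Gamma(w)$. On the right, keep only the pairs of cells that share a point of $\mathcal W$. Their expected number is at most $e^4(K_0+1)$ per level. On $E$, each satisfies $\|\Gamma^i_\alpha-\Gamma^{i-1}_{\alpha'}\|\le6\cdot2^{-i}$.

The conditional expectation of (8) given $E$ is therefore $A_0\varphi_0(w)$, where $A_0$ is represented by the coefficients
$$2^i(\Gamma^i_\alpha-\Gamma^{i-1}_{\alpha'})\,\mathbf 1_E/\mathbb P(E)$$
on the retained pairs. Each has norm at most $12$, so $\|A_0\|_{\rm HS}^2\le CqK_0$. Rescaling proves (ii). The last claim follows from $\|\Gamma(w)\|\le1$. □

**The stages.** We work in normalized units. Fix $h\ge1$ and $M=2^J\ge8$. Let $\ell_0$ be the least integer with $2^{\ell_0}\ge2h$. Divide the stages $1,\dots,M$ into consecutive *blocks* of length $2^{\ell_0}$, with a single block if $M<2^{\ell_0}$. Draw the following independently:

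- for each block, a $p\times p$ matrix $W$ with independent $\mathcal N(0,1/p)$ entries;
- for each stage $j$, a vector $\theta_j\sim\mathcal N(0,I_p/p)$ and a copy $Z_j$ of the process in Lemma 3;
- for each $j<M$, a uniform unit vector $u_j\in\mathbb R^k$.

Call the realization *regular* if all $\|W\|\le3$, $\|\theta_j\|\le2$ and $\|Z_j\|_{C^2}\le1$. It is irregular with probability at most $3Me^{-p/2}$.

Let $\overline W$ be the Hilbert–Schmidt projection of $W$ onto $\{\|W\|\le3\}$. For $y=(a,a')\in\mathbb R^{2p}$, put
$$w=a'-\overline Wa,\qquad v=(a/h,w).$$
Then $\|v\|\le4\|y\|$ and $\|y\|\le5h\|v\|$. Let $\mathcal Y$ be the ball of radius $5h$ about the origin.

Write $P(z)=\sqrt{1+\|z\|^2}$. Fix a smooth convex function $\rho$ with $\rho(t)=0$ for $t\le-1$ and $\rho(t)=t$ for $t\ge1$. Define
$$U_W(y)=P(v)+\rho\big(5P(y)-30h-P(v)\big).$$
This is convex, because $(s,t)\mapsto s+\rho(t-s)$ is convex and nondecreasing in both arguments. Its gradient and Hessian are bounded by $C$. Moreover,
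$$U_W=P(v)\ \text{ if }\|v\|\le1,\qquad U_W=5P(y)-30h\ \text{ if }\|y\|\ge31h.\tag{9}$$
In particular, $|U_W-U_0|\le Ch$ everywhere.

Fix a smooth radial cutoff $0\le\omega\le1$ that equals $1$ for $\|v\|\le1/2$ and $0$ for $\|v\|\ge1$. For a small universal $\eta>0$, and with $W$ the matrix of the block containing $j$, set
$$g_j(y)=U_W(y)+\frac{\eta\|y\|^2}{2h^2}-\eta\,\omega(v)\left(\frac{\langle\theta_j,a\rangle}h+\eta Z_j(w)\right),$$
$$\beta_j(y)=\omega\left(\frac{10}\eta\big(v-(\eta\theta_j,0)\big)\right).$$

**Lemma 4.** If $\eta$ is small enough, the following holds for every regular realization and every $t\in[0,10]$. The function $\eta^{-3}g_j+t\beta_j$ is $h^{-2}$-strongly convex. Its minimizer lies in $\mathcal Y$ and satisfies $\beta_j=1$.

*Proof.* Use the coordinates $v$, and first omit the term $\eta\|y\|^2/(2h^2)$ from $g_j$. On the unit ball, $\nabla^2P\succeq I/3$. The Hessian of the function is therefore at least
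$$\big(\eta^{-3}(1/3-C\eta)-C\eta^{-2}\big)I\succeq\eta^{-3}I/4.$$
Outside that ball, the function equals $\eta^{-3}U_W$. Hence it is convex, and the omitted term supplies strong convexity in $y$.

Near $v^0=(\eta\theta_j,0)$, both cutoffs equal one. Hence $\|\nabla_vg_j(v^0)\|\le C\eta^2$, where we used $\|y\|\le5h\|v\|$ for the quadratic term. The Hessian bound places the minimizer within $C\eta^2\le\eta/20$ of $v^0$. Both remaining claims follow. □

From now on $\eta$ is fixed and is absorbed into constants.

**Linking the stages.** The primal variable acts as a binary counter. Write $x=(x^0,\dots,x^{J-1})$ with $x^\ell\in\mathbb R^k$. For $j<M$, let $2^{\ell(j)}$ be the largest power of two dividing $j$, and set
$$s_j(x)=2\langle u_j,x^{\ell(j)}\rangle-P(x^{\ell(j)}).$$
Set $s_M=-3$ and $r_\ell=(3/2)^\ell$. Choose smooth nondecreasing functions, with first and second derivatives bounded by a universal constant, such that:

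- $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$;
- $0\le\psi\le10$ and $\psi'=2$ on $[-2,1]$;
- $\phi_\ell=0$ on $(-\infty,0]$, $\phi_\ell'=2$ on $[1,2r_\ell]$, and $\phi_\ell\le6r_\ell$.

For a large constant $C_2$, let
$$\Delta_0=C_2,\qquad\Delta_{\ell+1}=2\Delta_\ell+6r_\ell+C_2h\,\mathbf 1\{\ell+1=\ell_0\}.$$
Then $\Delta_\ell\le C2^\ell$. Define functions on the dyadic intervals of $\{1,\dots,M\}$, starting from
$$F_{\{j\}}=-\eta^{-3}g_j(y)-\psi(s_j)\beta_j(y).$$
If $I$ has left and right halves $I_0,I_1$ of length $2^\ell$, put $j=\max I_0$ and $\chi_j=\chi(s_j/r_\ell)$. Note that $\ell(j)=\ell$. Set
$$F_I=(1-\chi_j)F_{I_0}+\chi_j(F_{I_1}-\Delta_\ell)-\phi_\ell(s_j).\tag{10}$$
The objective is
$$F(x,y)=\sum_{\ell<J}P(x^\ell)+F_{\{1,\dots,M\}}(x,y).$$
Unfolding (10) assigns nonnegative *weights* to the intervals of each length. These weights depend only on $x$ and sum to one.

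**Lemma 5.** There is a universal $L_0\ge2$ such that every regular realization has the following properties.

(i) $F$ is $L_0$-smooth and $h^{-2}$-strongly concave in $y$, and $\Phi(0)-\inf\Phi\le CM$.

(ii) If $\|\nabla\Phi(x)\|\le1/10$ and $\|\hat x-x\|\le1/2$, then $s_{M-1}(\hat x)>0$.

*Proof.* (i) Up to a function of $x$, the objective is a convex combination of the $F_{\{j\}}$. Strong concavity follows from Lemma 4.

For $|I|=2^\ell$, define
$$E_I=F_I+\eta^{-3}\Big(U_W+\frac{\eta\|y\|^2}{2h^2}\Big),$$
where $W$ is the matrix of the block containing $I$ if $\ell<\ell_0$, and $W=0$ otherwise. Two sibling intervals use the same $W$, so $F_{I_1}-F_{I_0}=E_{I_1}-E_{I_0}$.

At length one, $E_I$ and its gradient are bounded by $C$. By induction, all $E_I$ with $|I|=2^\ell$ take values in a common interval of length $\Delta_\ell$. Indeed, (10) doubles this length and adds at most $6r_\ell$. Replacing $U_W$ by $U_0$ at level $\ell_0$ adds at most $Ch$. Consequently,
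$$|F_{I_1}-F_{I_0}|\le\Delta_\ell.\tag{11}$$
Since $P$ is minimized at zero, the bound on the range at level $J$ also gives $\Phi(0)-\inf\Phi\le\Delta_J\le CM$.

We have $\|\nabla s_j\|\le3$, $\|\nabla^2s_j\|\le1/P(x^\ell)$ and $s_j\le P(x^\ell)$. Therefore $\|\nabla\chi_j\|\le C/r_\ell$ and $\|\nabla^2\chi_j\|\le C/r_\ell^2$. Each step of (10) increases the bound on $\|\nabla E_I\|$ by at most $C\Delta_\ell/r_\ell+C$. Hence $\|\nabla E_I\|\le C(4/3)^\ell$ at length $2^\ell$.

Let $e$ be a unit direction in $(x,y)$, with component $e^\ell$ in $x^\ell$. Differentiating (10) twice gives
$$|\partial_e^2F_I|\le\max_{i=0,1}|\partial_e^2F_{I_i}|+C(8/9)^\ell+C\|e^\ell\|^2.$$
The increments sum to a constant. The Hessians of $F_{\{j\}}$ and $\sum_\ell P(x^\ell)$ are also bounded by a constant. This proves smoothness.

(ii) We first claim that, for a unit vector $u$ and $A\ge0$,
$$\|(1+A)\nabla P(z)-2Au\|\le\tfrac1{10}\quad\Longrightarrow\quad A<2\ \text{ and }\ 2\langle u,z\rangle-P(z)>-2.\tag{12}$$
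Taking the inner product with $u$ gives $A\le1.1$. Also, $\nabla P(z)$ is within $0.1$ of $tu$ for some $t\ge0$, and
$$2\langle u,z\rangle-P(z)=P(z)\big(2\langle u,\nabla P(z)\rangle-1\big).$$
This is nonnegative if $t\ge0.6$. Otherwise $\|\nabla P(z)\|\le0.7$, so $P(z)<1.5$ and the expression exceeds $-1.8$. This proves (12).

Evaluate all derivatives at $(x,y^*(x))$, and descend from the root. Suppose that $I$ has weight one, with $j$ and $\ell$ as in (10). Then
$$\nabla_{x^\ell}F=(1+A)\nabla P(x^\ell)-2Au_j,\qquad A=-\partial F_I/\partial s_j.$$
By (11),
$$A\ge\phi_\ell'(s_j)+(\text{weight of }\{j\})\,\psi'(s_j)\beta_j\ge0.\tag{13}$$
Now (12) implies either $s_j\in(-2,1)$ or $s_j>2r_\ell$. In the first case $I_0$ has weight one, and in the second case $I_1$ does.

We thus reach a single stage $j$ of weight one. Lemma 4 gives $\beta_j(y^*(x))=1$. If $j<M$, the descent took the left half at the split between $j$ and $j+1$, so $s_j\in(-2,1)$. Then (13) gives $A\ge2$, contradicting (12). Hence $j=M$ and $s_{M-1}(x)>2$. The claim follows because $s_{M-1}$ is 3-Lipschitz. □

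### 4.2 Complexity analysis

Take $f(x,y,\xi)=\xi$ and $\mathcal D(x,y)=\mathcal N(F(x,y),\bar\sigma^2)$. We compare a run of an algorithm with an auxiliary experiment that exposes the stages one at a time. The output $\hat x$ is treated as a final query $(\hat x,0)$.

Obtain $F^{(j)}$ from $F$ by setting $\beta_j$ to zero, and setting $\chi_i$ and $\phi_{\ell(i)}(s_i)$ to zero for all $i\ge j$. Stages after $j$ then have weight zero. Thus $F^{(j)}$ involves neither $u_i$ for $i\ge j$, nor $(\theta_i,Z_i)$ for $i>j$, nor the matrices of later blocks.

Fix an integer $n_0\ge1$ and start in *phase* 1. A query $(x,a,a')$ arriving in phase $j$ is handled as follows.

1. If the phase has already answered $n_0$ queries or introduced $K_0$ new points, it ends *by exhaustion*.
2. Otherwise, if $\|a/(\eta h)-\theta_j\|\le1/10$, it ends *early*.
3. Otherwise, the query is answered with fresh $\mathcal N(0,\bar\sigma^2)$ noise. The mean is $F^{(j)}$ at a new point. An old point keeps the mean it first received.

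When a phase ends, the pending query passes to the next phase. The experiment stops if phase $M$ is reached. The algorithm is not told about the phases.

**Lemma 6.** Suppose that
$$p\ge\max\{h^5/\nu^2,\ C\log(Mn_0)\},\qquad n_0\le cp^2h^2\bar\sigma^2/\nu^2,$$
and that either $\nu=1$ or $q^{11}K_0\le cph^2\nu^2$. Then each phase $j<M$ ends early with probability at most $1/20$.

*Proof.* Fix the algorithm's random seed. Disable rule 2 in phase $j$, and stop when that phase is exhausted or the algorithm finishes. Let $(a_t,a_t')$, for $1\le t\le n'\le n_0$, be the dual queries answered in phase $j$. The two experiments agree until an early end in this phase. It therefore suffices to bound the probability that
$$\|a_t/(\eta h)-\theta_j\|\le1/10\quad\text{for some }t\le n'.\tag{14}$$
We use the following small-ball bound. For a standard Gaussian vector $g\in\mathbb R^r$, any $z\in\mathbb R^r$ and $0<t<1$,
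$$\mathbb P(\|g-z\|^2\le tr)\le(et)^{r/2}.\tag{15}$$

*Step 1: half of the tube remains unknown.* Let $W$ be the matrix of the current block. Put $w_t=a_t'-Wa_t$, and add the point $a_0=a_0'=w_0=0$. Let $\mathcal G$ be the event that some orthogonal projection $Q$ of rank at least $p/2$ satisfies
$$\|Q(a_t-a_s)\|\le10\|w_t-w_s\|\qquad\text{for all }0\le s,t\le n'.\tag{16}$$

First suppose that the queries are independent of $W$. If $\mathcal G$ fails, start from $Q=I$ and repeatedly choose a pair violating (16), removing the direction $Q(a_t-a_s)$ from the range of $Q$. This produces $r=\lfloor p/2\rfloor+1$ pairs.

Fix a sequence of $r$ pairs. Conditionally on the images under $W$ of the earlier differences, $W(a_t-a_s)$ is Gaussian with covariance $\|Q(a_t-a_s)\|^2I_p/p$. By (15), the conditional probability of a violation is at most $(e/100)^{p/2}\le e^{-3p/2}$. Hence, under independence,
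$$\mathbb P(\mathcal G^c)\le\big((n_0+1)^2e^{-3p/2}\big)^r\le e^{-p^2/2}.\tag{17}$$

Now consider the actual adaptive queries. Condition on all parameters of the instance except $W$, and assume that they satisfy the regularity bounds. The queries and the phase changes are then functions of past observations alone.

At most $2^{\ell_0}n_0\le4hn_0$ response means depend on $W$. By (9), such dependence requires $\|a\|\le31h$. The projection $W\mapsto\overline W$ is 1-Lipschitz, so each of these means is $Ch$-Lipschitz in $W$ for the Hilbert–Schmidt norm.

Let $\mathcal L$ be the likelihood of the transcript. Its score with respect to $W$ is a sum of martingale differences, so
$$\mathbb E\|\nabla_W\log\mathcal L\|_{\rm HS}^2\le Ch^3n_0/\bar\sigma^2.$$
Apply the Gaussian logarithmic Sobolev inequality to $W\mapsto\mathcal L$, and integrate over transcripts. The mutual information between $W$ and the transcript satisfies
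$$\mathrm{MI}\le\frac1{2p}\mathbb E\|\nabla_W\log\mathcal L\|_{\rm HS}^2\le\frac{Ch^3n_0}{p\bar\sigma^2}.$$
By data processing for the indicator of $\mathcal G^c$ and (17), the conditional probability of $\mathcal G^c$ is at most
$$\frac{\mathrm{MI}+\log2}{p^2/2}\le\frac{Cc\,h^5}{p\nu^2}+\frac2{p^2}\le\frac1{100}.$$
Including irregular realizations, we conclude that $\mathcal G$ holds and $\overline W=W$ with probability at least $0.98$.

*Step 2: the hidden vector remains uncertain.* Now condition on all parameters except $(\theta_j,Z_j)$, which keep their Gaussian prior. The transcript before phase $j$ is independent of them. After subtraction of known terms, the observations in phase $j$ are
$$\lambda_t\big(\langle\theta_j,a_t\rangle/h+\eta Z_j(w_t)\big)+\bar\sigma\zeta_t,\qquad0\le\lambda_t\le\eta^{-2},$$
whenever $\overline W=W$. The $\zeta_t$ are independent standard Gaussians. The coefficient $\lambda_t$ is known before the observation. It vanishes at points introduced in earlier phases and when $\|w_t\|\ge1$.

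Let $B$ have rows $\lambda_ta_t^\top/h$. Define $\mathcal R:\mathbb H\oplus\mathbb R^{n'}\to\mathbb R^{n'}$ by
$$\mathcal R(g,e)=\big(\eta\lambda_t\langle g,\varphi(w_t)\rangle+\bar\sigma e_t\big)_t.$$
For a realized transcript, the likelihood is the same as for a fixed design with those queries. Integrating out $Z_j$ shows that the posterior of $\theta_j$ is Gaussian, with precision
$$pI_p+\mathcal I,\qquad\mathcal I=B^\top(\mathcal R\mathcal R^*)^{-1}B.$$

Suppose that $\mathcal G$ holds. This event is determined by the transcript and $W$. By (16), the rule $\Gamma(w_t)=Qa_t/10$ defines a 1-Lipschitz map on $\{0\}\cup\{w_t:\lambda_t\ne0\}$, with $\Gamma(0)=0$. Let $A$ be given by Lemma 3. The rows of $BQ$ decompose as
$$\frac{10\lambda_t}h\Big(A\varphi(w_t)+\big(\Gamma(w_t)-A\varphi(w_t)\big)\Big)^\top.$$
This expresses each column of $BQ$ in the form $\mathcal Rz$. Since $(\mathcal Rz)^\top(\mathcal R\mathcal R^*)^{-1}\mathcal Rz\le\|z\|^2$, summing over columns gives
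$$\operatorname{tr}(Q\mathcal IQ)\le\frac C{h^2}\left(\|A\|_{\rm HS}^2+\frac{n_0\nu^2}{\bar\sigma^2}\right)\le\frac{p^2}4.\tag{18}$$

On the range of $Q$, at most $p/4$ eigenvalues of $Q\mathcal IQ$ exceed $p$. By the min-max principle, the posterior covariance has at least $p/4$ eigenvalues of size at least $1/(2p)$. Applying (15) with $r=\lceil p/4\rceil$ and $t=0.08$ shows that every ball of radius $1/10$ has posterior probability at most $e^{-p/6}$.

The centers in (14) are determined by the transcript. Hence (14) has probability at most $0.02+n_0e^{-p/6}\le1/20$. □

**Theorem 2 (Lower Bound).** Let $\iota=\log(dST)$. Suppose that
$$\kappa,T\ge C,\qquad D\ge C\sqrt\kappa\,\epsilon/L,\qquad d_1\ge C\iota^2,\qquad d_2\ge\max\{d_1,\kappa^3\}.$$
Let $K\ge\sqrt\kappa\,dT$. If a $(K,n)$-algorithm returns a nearly $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1–4, then
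$$n\ge c\,n^*\max\left\{1,\frac{K^*}{\iota^{11}K}\right\}.$$

*Proof.* Put $h=\sqrt{\kappa/L_0}$ and $\gamma=10L_0\epsilon/L$. Let $M=2^J$ be the largest power of two below $cT$, and let $p=\lfloor d_2/2\rfloor$ and $k=\lfloor d_1/J\rfloor$. The objective ignores unused primal coordinates. An unused dual coordinate $t$ contributes $-t^2/2$.

Use the rescaled objective $(L\gamma^2/L_0)F(\cdot/\gamma)$, the set $\gamma\mathcal Y$, and Gaussian noise of variance $\sigma^2$. By Lemma 5(i), every regular realization satisfies Assumptions 1–4. In normalized units, $\bar\sigma^2=\Theta(S)$. By Lemma 5(ii), a successful output on a regular realization satisfies $s_{M-1}(\hat x)>0$.

For a large constant $C_3$, choose
$$\nu^2=\min\left\{1,\frac{C_3\iota^{11}K}{K^*}\right\},\qquad K_0=\left\lceil\frac{8(K+1)}M\right\rceil,\qquad n_0=\left\lfloor\frac{cp^2h^2\bar\sigma^2}{\nu^2}\right\rfloor.$$
We check the hypotheses of Lemma 6. Since $K\ge K^*/\sqrt\kappa$, we have $\nu^2\ge1/h$, and therefore $p\ge h^6\ge h^5/\nu^2$. Also $n_0\ge2$ and $\log(Mn_0)=\mathcal O(\iota)$, so the other condition on $p$ holds. If $\nu<1$, then $K\le K^*$ and $q=\mathcal O(\iota)$. In that case
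$$q^{11}K_0\le\frac{C\iota^{11}K}T=\frac{C\kappa d\nu^2}{C_3}\le cph^2\nu^2.$$

Suppose that $n+1\le Mn_0/8$. The number of exhausted phases is at most
$$\frac{n+1}{n_0}+\frac{K+1}{K_0}\le\frac M4.$$
By Lemma 6 and Markov's inequality, fewer than $M/2$ phases end early with probability at least $0.9$. On that event, all queries, including the output, are answered before phase $M$.

For each $i<M$, the queries answered in phases $1,\dots,i$ are independent of $u_i$. The inequality $s_i(x)>0$ requires $\langle u_i,x^{\ell(i)}\rangle>\|x^{\ell(i)}\|/2$. For a fixed $x$, this spherical cap has probability at most $e^{-k/8}$. Thus, outside an event of probability
$$M(n+1)e^{-k/8}\le0.01,$$
every query answered in a phase $j$ has $s_i(x)\le0$ for all $i\ge j$.

Rule 2 also ensures that $\beta_j(y)=0$ at these queries. Hence $F^{(j)}=F$ there. With the same noise in both, the auxiliary experiment and the true run coincide, and $s_{M-1}(\hat x)\le0$.

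The probability of a regular realization together with success is therefore at most $0.11$. The assumed guarantee makes it at least $\frac23(1-3Me^{-p/2})>0.6$, a contradiction. We conclude that $n+1>Mn_0/8$, which gives $n\ge cn^*/\nu^2$. □

**Corollary 1 (Optimal Trade-off).**

(i) Under the hypotheses of Theorem 2, suppose that $T\ge\kappa^4$. For every $K$ at least the deployment cost $\widetilde{\mathcal O}(\sqrt\kappa dT)$ of AP-ZO with $m=1$, the least sample budget for finding an $\epsilon$-stationary point is
$$\widetilde\Theta\left(\frac{\kappa d^2\sigma^2L^3\Delta}{\epsilon^6}\max\left\{1,\frac{\kappa dL\Delta}{K\epsilon^2}\right\}\right).\tag{19}$$

(ii) Suppose that $F$ is only concave in $y$. Define stationarity using subgradients of $\Phi$, and put $\kappa=L^2D^2/\epsilon^2$. Under the conditions of Theorem 2 on $\kappa,T,d_1,d_2$, formula (19) holds for nearly $\epsilon$-stationary points whenever $K$ exceeds a threshold $\widetilde{\mathcal O}(\sqrt\kappa dT)$.

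*Proof.* For (i), use Theorem 1 with the largest integer $m\le\sqrt\kappa$ allowed by $K$, and apply Theorem 2.

For the lower bound in (ii), apply Theorem 2 with condition number $c\kappa$, which satisfies its condition on $D$. For the upper bound, subtract $\frac\tau2\|y-\bar y\|^2$ from $F$, where $\bar y\in\mathcal Y$ and $\tau=c\epsilon^2/(LD^2)$. Run AP-ZO without Step 4, using smoothness constant $2L$.

The regularization changes $\Phi$ by at most $\tau D^2/2$. By strong convexity, it moves the proximal point by at most $\sqrt c\,\epsilon/L$. The proximal point $x^+$ of the original problem satisfies $4L(\bar x-x^+)\in\partial\Phi(x^+)$. Now (7) and Markov's inequality give the claim. □

**Remark 2.** Corollary 1 settles the choice between directions and repetitions raised in [12], within the stated range and up to logarithms. An average batch size of $n^*/K^*=d\sigma^2L^2/\epsilon^4$ is compatible with the optimal sample cost. Reducing the number of deployments by a further factor $r\le\sqrt\kappa$ multiplies the sample cost by $r$, and hence the batch size by $r^2$.

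We do not determine the curve below $\sqrt\kappa dT$ deployments or for $d_2<\kappa^3$, and we have not optimized the latter threshold. Some relation between $d_2$ and $\kappa$ is to be expected, since even for one convex problem the sample cost stops growing with $\kappa$ in fixed dimension [14].

## References

[1] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *IEEE International Symposium on Information Theory*, 2019.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[4] E. M. Chayti, A. Mirrokni, and M. Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871.

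[5] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

[6] G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

[7] A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *ACM-SIAM Symposium on Discrete Algorithms*, 2005.

[8] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM Journal on Optimization*, 22(4):1469–1492, 2012.

[9] Y. Hikima and A. Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929.

[10] D. Kozak, C. Molinari, L. Rosasco, L. Tenorio, and S. Villa. Zeroth-order optimization with orthogonal random directions. *Mathematical Programming*, 199:1179–1219, 2023.

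[11] T. Lin, C. Jin, and M. I. Jordan. Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. *Journal of Machine Learning Research*, 26(11):1–45, 2025.

[12] Z. Luo and Y. Liu. Zeroth-order methods for nonconvex-strongly concave stochastic minimax problems with decision-dependent distributions. Preprint, March 2026.

[13] C. Mendler-Dünner, J. C. Perdomo, T. Zrnic, and M. Hardt. Stochastic optimization for performative prediction. *Advances in Neural Information Processing Systems*, 33, 2020.

[14] M. Obozov, D. Dvinskikh, and A. Gasnikov. Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body. arXiv:2612.49284.

[15] W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[16] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems*, 20, 2007.

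[17] N. Rajaraman and Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652.

[18] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *Conference on Learning Theory*, 2013.

[19] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*, 18(52):1–11, 2017.

[20] K. Wood and E. Dall'Anese. Stochastic saddle point problems with decision-dependent distributions. *SIAM Journal on Optimization*, 33(3):1943–1967, 2023.

[21] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.

[22] X. Zhang, N. S. Aybat, and M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *Advances in Neural Information Processing Systems*, 35, 2022.

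[23] S. Zhang, Q. Wu, and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

[24] H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[25] Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.
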